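# Proper Swap Agnostic Learning, or When Can a Class Compete with Itself?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the swap agnostic learning game of Gopalan, Kim and Reingold, a predictor commits to a hypothesis, and an adversary replaces it on each level set by the best member of a class $\mathcal C$. The predictor can win by combining many members of $\mathcal C$. We ask what happens when both players must use $\mathcal C$, and we call the worst-case regret in this game the *price of properness*.

For a Boolean class containing the constants, a trivial strategy keeps the price at most $1/4$. We show that the price is at least $2/9$ for every class of finite VC dimension with arbitrarily large sets of pairwise incomparable points. It is exactly $1/4$ for every infinite class of finite Littlestone dimension. In particular, no learnable class containing halfspaces has a price below $2/9$.

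We also determine the price of every Boolean class up to an absolute constant factor: it is the error with which $\mathcal C$ approximates AND/OR formulas of *unbounded* size over $\mathcal C$. The lower bound has versions for randomized predictors, real-valued classes and multiclass labels. Finally, any Boolean class that admits proper omnipredictors for two particular convex losses has a small price. For proper learners, omniprediction thus implies swap agnostic learning.

## 1 Introduction

In agnostic binary classification, there is no statistical need to leave the hypothesis class. A loss minimizer in $\mathcal C$ has no regret against $\mathcal C$, and finite VC dimension lets us find an approximate minimizer from samples.

Gopalan, Kim and Reingold [GKR23] introduced a more demanding goal. In *swap agnostic learning*, the adversary sees the prediction $h(x)=v$ before choosing the competitor $c_v\in\mathcal C$. They showed that, for the squared loss and linear combinations of a base class, this goal is equivalent to swap versions of multicalibration [HKRR18] and omniprediction [GKR+22]. They also showed that it is achievable by boosting. The resulting predictor is built from $\mathrm{poly}(1/\varepsilon)$ hypotheses, so it is more complex than those available to the adversary.

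One would often like to audit a model using models of the same kind. But if we enlarge the adversary's class to include the boosted predictors, the algorithm responds by leaving the enlarged class. This raises the question we study:

> *Can a learnable class contain, for every distribution, a swap agnostic learner against itself?*

There is one classical example: isotonic regression wins against monotone functions. Since the game allows an error $\varepsilon$, one might expect many more. For instance, one might hope to enlarge halfspaces to a class of enormous but finite VC dimension that competes with itself to within $0.01$.

**A universal price.** We show that no such class exists, even for error $0.22$. Outside classes that consist of monotone functions on finitely many chains, every learnable Boolean class suffers nearly the largest possible regret. The underlying phenomenon is that a class which approximately survives one swap must approximate everything built from it by AND and OR, and the error does not grow with the number of operations.

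## 2 Our Contributions: Defining and Characterizing the Price of Properness

We first define the game and two parameters of a class. We then state the results and compare them with earlier work.

**Preliminaries.** Distributions $\mathcal D$ on $\mathcal X\times\{0,1\}$ are finitely supported, which only strengthens our lower bounds. We write $\mathrm{err}(h)=\mathbf E(y-h(x))^2$. A *Boolean class* is a set $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ containing both constant functions. A *real-valued class* is a set $\mathcal C\subseteq[0,1]^{\mathcal X}$ containing all constants in $[0,1]$. For Boolean hypotheses, $\mathrm{err}$ is the classification error.

### 2.1 Definitions

**Definition 2.1 (Swap regret, [GKR23]).** The swap regret of $h$ against $\mathcal C$ is
$$\mathrm{SR}_{\mathcal D}(h)=\mathrm{err}(h)-\sum_v\ \inf_{c\in\mathcal C}\mathbf E\big[(y-c(x))^2\,\mathbf 1[h(x)=v]\big].$$

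**Definition 2.2 (Price of properness).**
$$\rho(\mathcal C)=\sup_{\mathcal D}\ \inf_{h\in\mathcal C}\ \mathrm{SR}_{\mathcal D}(h).$$
The variant $\rho_{\rm mix}(\mathcal C)\le\rho(\mathcal C)$ allows $h$ to be drawn from a finitely supported distribution on $\mathcal C$, independently of $(x,y)$. The adversary still sees only the value $h(x)$.

These definitions give the predictor full knowledge of $\mathcal D$. Lower bounds on them hold regardless of sample size and running time.

**Definition 2.3 (Width).** For a Boolean class, write $x\preceq x'$ if $c(x)\le c(x')$ for all $c\in\mathcal C$. The *width* $w(\mathcal C)$ is the supremum of the sizes of antichains, that is, sets of pairwise incomparable points.

Increasing thresholds on the line have width $1$. Every infinite class closed under complement has infinite width. Enlarging a class never reduces its width.

**Definition 2.4 (Lattice defect).** A pair $(P,N)$ of finite nonempty subsets of $\mathcal X$ is *$\gamma$-separated*, for $0<\gamma\le 1$, if for every $x\in P$ and $x'\in N$ some $c\in\mathcal C$ has $c(x)-c(x')\ge\gamma$. The *lattice defect* is
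$$\eta_\gamma(\mathcal C)=\sup_{\mathcal D}\ \inf_{c\in\mathcal C}\mathrm{err}(c),$$
where $\mathcal D$ ranges over distributions on $(P\times\{1\})\cup(N\times\{0\})$ with $(P,N)$ $\gamma$-separated. It is $0$ if there is no such pair.

For Boolean classes the defect does not depend on $\gamma$, and we write $\eta(\mathcal C)$. A separated pair is labeled correctly by the formula $\bigvee_{x\in P}\bigwedge_{x'\in N}c_{x,x'}$, where $c_{x,x'}$ separates $x$ from $x'$. Conversely, every AND/OR formula over $\mathcal C$ is monotone for $\preceq$. So $\eta(\mathcal C)$ is the worst-case error in approximating such a formula, of any size, by a single hypothesis.

### 2.2 Characterizing the Price

**The trivial strategy is nearly optimal.** The better of a constant and a loss minimizer always has swap regret at most $1/4$. Our first main result says that little more is possible.

**Theorem 1 (see Theorem 4.1).** *Every Boolean class of finite VC dimension and infinite width has $2/9\le\rho\le1/4$. Every infinite Boolean class of finite Littlestone dimension has $\rho=1/4$.*

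The first statement covers halfspaces, decision trees of fixed size on real features, and every learnable class containing either.

**One swap is as hard as all formulas.** Our second main result needs no assumption on the class.

**Theorem 2 (see Theorem 5.1).** *For every Boolean class, $\rho$, $\rho_{\rm mix}$ and $\eta$ agree up to absolute constant factors. For every real-valued class, $\rho=\Omega(\min\{\gamma^2,\eta_\gamma\})$ for all $\gamma$.*

The upper bound is attained by ordinary loss minimization. So in the worst case, neither randomization nor a better choice of Boolean hypothesis gains more than a constant factor.

Table 1 shows what a small price forces. The conclusion of its first row fails in the second, as parities show.

| Price | Consequence for the width $w$ | Reference |
|---|---|---|
| $\rho<\varepsilon_0$ | $w<6d$ | Corollary 5.5 |
| $\rho<2/9$ | $w<\infty$, but $w=2^{d-1}$ is possible | Theorem 4.1, Proposition 3.3 |
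| $\rho\le1/4$ | none: this holds for every class | Lemma 3.1 |

*Table 1: Boolean classes of VC dimension $d<\infty$. Here $\varepsilon_0>0$ is an absolute constant.*

With three or more labels, even the monotone exception disappears. Every infinite learnable class then has price at least $\varepsilon_0$ (Theorem 5.7).

**Proper omniprediction implies swap learning.** Omniprediction is weaker than swap omniprediction [GKR23], and does not even imply accuracy in expectation [CGK+26]. Requiring properness on every distribution changes this.

**Theorem 3 (Informal statement of Theorem 6.1).** *Suppose a Boolean class admits proper $\varepsilon$-omnipredictors for two particular cost-sensitive losses. Then $\rho=O(\varepsilon\log(1/\varepsilon))$. Moreover, each of its proper omnipredictors for all cost-sensitive losses is close to a predictor satisfying one-sided swap multicalibration.*

### 2.3 Discussion and Related Work

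**Swap learning.** Work after [GKR23] has sharpened the sample complexity and online rates of swap notions [LSS25, CLNR26, Oko26]. These learners are improper. We know of no earlier bound on the price of properness for general classes.

**Auditors as strong as the predictor.** Błasiok et al. [BGH+24] show that loss-minimizing networks of all but a few sizes are multicalibrated against networks of a fixed smaller size. Dwork and Tankala [DT25] construct simulators that fool distinguishers larger than themselves. In both works, the successful size depends on the distribution. Our results show that, for the swap game, no single learnable class of infinite width works for all distributions.

For the regularity lemma, Trevisan, Tulsiani and Vadhan [TTV09, Remark 1.6] rule out simulator circuits polynomially smaller than the distinguishers. Chen, Chung and Liao [CCL18] prove black-box lower bounds. Our bounds, including one for multiaccuracy (Proposition 6.2), hold for arbitrary classes with no gap between the players and no black-box assumption. In exchange, we choose the marginal distribution as well as the labels.

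**Isotonic regression.** Least squares over a lattice of sets goes back to Brunk [Bru61], and Dykstra [Dyk70] characterized the resulting operators. Jordan, Mühlemann and Ziegel [JMZ19] study the simultaneous optimality of isotonic regression for consistent losses, and show that it fails for unimodal regression. Hu, Tian and Yang [HTY24] use isotonic regression as a proper omnipredictor and ask about proper omniprediction more generally. Our results address arbitrary classes and allow constant error.

**Techniques.** Section 4 uses indiscernible sequences and their bounded alternation, a standard tool in model theory [Sim15]. Section 5 follows von Neumann's plan of alternating noisy gates with error restoration [vN56], and reduces error by reweighting, as in boosting [Sch90]. The relabeling step in Theorem 5.7 resembles the field-expansion step in proofs of Arrow's theorem [Arr51].

**What remains open.** We do not determine the optimal constant between $2/9$ and $1/4$, or the largest possible width in the middle row of Table 1. The constant $\varepsilon_0$ from our proof is very small.

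### Organization of Manuscript

Section 3 gives upper bounds on the price. Section 4 proves the $2/9$ lower bound. Section 5 proves the characterization by lattice defect and derives its consequences. Section 6 treats omniprediction and multiaccuracy.

## 3 Properties of the Price of Properness

In this section $\mathcal C$ is Boolean.

**Lemma 3.1.** $\rho(\mathcal C)\le1/4$.

*Proof.* Let $e=\min_c\mathrm{err}(c)$. A minimizer has swap regret at most $e$. The better constant has one level set and error at most $1/2$, so its swap regret is at most $1/2-e$. ∎

Call $\mathcal C$ *$\delta$-closed* if, for all $a,b\in\mathcal C$ and every distribution on $\mathcal X$, each of $a\vee b$ and $a\wedge b$ disagrees with some member of $\mathcal C$ with probability at most $\delta$. Every class is $\eta(\mathcal C)$-closed.

**Lemma 3.2.** *If $\mathcal C$ is $\delta$-closed and $h\in\mathcal C$ has error within $\tau$ of the minimum, then $\mathrm{SR}(h)\le2(\tau+\delta)$. In particular, $\rho(\mathcal C)\le2\eta(\mathcal C)$.*

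*Proof.* Swapping to $c$ on $\{h=0\}$ produces $h\vee c$, and swapping on $\{h=1\}$ produces $h\wedge c$. Hence
$$\mathrm{SR}(h)=\max_c\big(\mathrm{err}(h)-\mathrm{err}(h\vee c)\big)+\max_c\big(\mathrm{err}(h)-\mathrm{err}(h\wedge c)\big).$$
Each term is at most $\tau+\delta$. ∎

The next example has price below $2/9$, although its width is exponential in its VC dimension.

**Proposition 3.3.** *The affine functions $\mathbb F_2^n\to\mathbb F_2$ have VC dimension $n+1$, width $2^n$, and price at most $3/14$.*

*Proof.* The class has $2^{n+1}$ members, shatters an affine basis, and separates any two points in both directions. This gives the first two claims.

Write labels and hypotheses as $\pm1$, so that the class is closed under products and negation. Put $\lambda=\max_c\mathbf E[yc]$ and, for $s=\pm1$,
$$S_s(g)=\max_c\mathbf E\big[yc\,\mathbf 1[g=s]\big].$$
Then $2\,\mathrm{SR}(g)=S_+(g)+S_-(g)-\mathbf E[yg]$. Let $R=2\min_g\mathrm{SR}(g)$.

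Since $c\,\mathbf 1[g=s]=(c+sgc)/2$, we have $S_s(g)\le\lambda$. Also $S_{-s}(g)\le\Pr[g=-s]$. So for all $g$ in the class and both signs $s$,
$$R\le\lambda+\tfrac12-\tfrac s2\mathbf E[g]-\mathbf E[yg].\tag{1}$$
Let $h$ attain $\lambda$, let $a_s$ attain $S_s=S_s(h)$, and put $S=S_++S_-$. Averaging (1) over $g\in\{a_s,\ sha_s\}$ gives
$$R\le\lambda+\tfrac12-\tfrac12\mathbf E\big[sa_s\mathbf 1[h=s]\big]-S_s.\tag{2}$$
Pointwise, $sa_s\ge sy-1+ya_s$. Therefore $\sum_s\mathbf E[sa_s\mathbf 1[h=s]]\ge\lambda-1+S$. Summing (2) over $s$ yields $2R\le\frac32-\frac32(S-\lambda)$. Finally, $S-\lambda=2\,\mathrm{SR}(h)\ge R$, so $R\le3/7$. ∎

## 4 Learnable Classes of Infinite Width Pay at Least 2/9

**Theorem 4.1.** *Let $\mathcal C$ be a Boolean class.*

1. *If $\mathcal C$ has finite VC dimension and infinite width, then $2/9\le\rho(\mathcal C)\le1/4$.*
2. *If $\mathcal C$ is infinite and has finite Littlestone dimension, then $\rho(\mathcal C)=1/4$.*

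We use Ramsey's theorem to find points on which the class has a simple form. We then give a hard distribution for each form.

### 4.1 Preliminary Results

Assume that $\mathcal C$ has infinite width and VC dimension $d<\infty$. We regard a set of binary words of length $n$ as a class on $[n]$.

**Lemma 4.2.** *There is a language $W=\bigcup_nW_n$, with $W_n\subseteq\{0,1\}^n$, such that:*

1. *$W$ is closed under deleting letters.*
2. *A word of $W_j$, written in order on any $j$ positions of $[n]$, extends to a word of $W_n$.*
3. *$W$ contains $01$, $10$ and all constant words.*
4. *Each $W_n$ has VC dimension at most $d$, and $\rho(W_n)\le\rho(\mathcal C)$.*

*Proof.* Order a large antichain arbitrarily. For each $j\le n$, color its increasing $j$-tuples by the set of patterns that $\mathcal C$ realizes on them. Ramsey's theorem gives $n$ points on which, for each $j\le n$, all $j$-tuples have the same color $W_j$.

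For each $n$, finitely many sequences $(W_1,\dots,W_n)$ arise this way, and their prefixes also arise. König's lemma gives an infinite sequence all of whose prefixes arise. Each $W_n$ is a restriction of $\mathcal C$ to an antichain, and its projection to any $j$ coordinates is $W_j$. The four properties follow. ∎

These properties are preserved if we reverse all words or complement all letters.

Let $u^{(t)}$ denote the word $u$ with each letter repeated $t$ times. The *thick words* are
$$T=\{u:\ u^{(t)}\in W\text{ for all }t\ge1\}.$$
The set $T$ is closed under deleting and repeating letters. The next lemma lets us ignore words that are not thick. Write $z^E$ for the word $z$ with the positions in $E$ flipped.

**Lemma 4.3.** *Fix labels $z\in\{0,1\}^n$ and a distribution $\mu$ on $[n]$. Suppose that whenever deleting a set of positions $E$ from $z$ leaves a thick word, there is $F\subseteq E$ such that $z^F$ has swap regret at least $g$ against $T\cap\{0,1\}^n$. Then $\rho(\mathcal C)\ge g$.*

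*Proof.* For any deterministic labels $z$ and weights $\mu$, put $\sigma_i=\mu_i(2z_i-1)$. Any Boolean function $h$ has
$$\mathrm{SR}(h)=\max_c\sum_{i:h_i=0}\sigma_ic_i+\max_c\sum_{i:h_i=1}(-\sigma_i)(1-c_i).$$
Errors of $h$ contribute nonnegative terms, and correct positions contribute nonpositive terms. So correcting an error at $i$ decreases $\mathrm{SR}(h)$ by an amount in $[0,2\mu_i]$.

Choose $t_0$ so that $u^{(t_0)}\notin W$ for every $u\notin T$ of length at most $n$. Replace position $i$ by a block of $t$ positions, each with label $z_i$ and mass $\mu_i/t$. Given $h\in W_{nt}$, let $E$ be the set of blocks in which $h$ is correct fewer than $t_0$ times. Deleting $E$ from $z$ leaves a word $u$ with $u^{(t_0)}\in W$, so $u\in T$.

Take $F\subseteq E$ as in the hypothesis. Correct all errors of $h$ outside the blocks of $F$, and make $h$ wrong everywhere inside them. This increases the swap regret by at most $2t_0/t$. The result is $(z^F)^{(t)}$, against which stretched thick words gain at least $g$. Hence $\rho(W_{nt})\ge g-2t_0/t$. Let $t\to\infty$. ∎

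**Lemma 4.4.** *If $01$ or $10$ is not thick, then $\rho(\mathcal C)\ge1/4$.*

*Proof.* After reversing if necessary, $10\notin T$. Write $10$ on the first and last positions of $[2n+2]$, and extend it to a word of $W$. Among the middle letters, some $n$ are equal, so $10^n\in W$ or $1^n0\in W$. By closure under deletion, one of these holds for all $n$. Reversing and complementing together exchanges the two options and preserves $10\notin T$. So we may assume that $10^n\in W$ for all $n$.

Since $10\notin T$, there is a largest $k\ge1$ with $1^k0^n\in W$ for all $n$. Fix $n_0$ with $1^{k+1}0^{n_0}\notin W$. Use the labels $1^{2k}0^n$, and spread mass $1/2$ uniformly over the positions of each label. By Lemma 4.2(2), for any $k$ positive positions, some word of $W$ is $1$ on them and $0$ on all negative positions. Such a word has error at most $1/4$.

Let $h\in W_{2k+n}$.

- If $h$ is $1$ on more than $k$ positive positions, it is $0$ on fewer than $n_0$ negative ones. Its error is at least $\frac12-\frac{n_0}{2n}$, so its swap regret is at least $\frac14-\frac{n_0}{2n}$.
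- Otherwise $h$ is $0$ on some $k$ positive positions. Playing the corresponding word on $\{h=0\}$ gains at least $1/4$.

Let $n\to\infty$. ∎

**Lemma 4.5.** *If $01$ and $10$ are both thick, then $\rho(\mathcal C)\ge2/9$.*

*Proof.* An alternating word of length $2d+2$ contains every word of length $d+1$ as a subsequence, so it is not in $W$. Hence there is a largest $k\ge0$ such that both alternating words of length $2k+1$ are thick. After complementing if necessary, $1(01)^{k+1}\notin T$. Call a maximal block of equal letters a *run*. We have two facts:

- Every thick word has at most $k+1$ runs of ones.
- Every word with at most $k$ ones, or at most $k$ zeros, is thick. So the adversary can repair any $k$ false negatives and any $k$ false positives without creating errors.

We apply Lemma 4.3 in five cases, using unnormalized weights.

*Case 1: $k\ge2$.* Take $z=1(01)^{2k}$ with unit weights. It has $2k+1$ runs of ones, and a deletion reduces this number by at most one. Thus $|E|\ge k$. Any $k$ errors can be repaired, so $g=k/(4k+1)\ge2/9$.

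*Case 2: $k=0$.* Take $z=101$ with weights $(1,2,1)$. Then $E\neq\emptyset$, and we let $F$ be one of its positions. An error at an end is repaired by $100$ or $001$, gaining $1$. Against $z^{\{2\}}=111$, the word $100$ gains $2-1=1$. So $g=1/4$.

*Case 3: $k=1$, and some alternating word $z$ of length $4$ is not thick.* Use $z$ with unit weights. Then $E\neq\emptyset$, and any one error can be repaired. So $g=1/4$.

In the remaining cases, $k=1$ and every word with at most four runs is thick.

*Case 4: $01010\in T$.* Take $z=1010101$ with weights $(2,3,2,3,2,3,2)$. Counting runs of ones gives $|E|\ge2$. Let $F\subseteq E$ have size two.

- If its positions have different labels, repairing both gains $5$.
- If both have label $1$, the word with exactly those ones is thick, and gains $4$.
- If both have label $0$, then by symmetry $F=\{2,j\}$ with $j\in\{4,6\}$. On level $1$, play the word with zeros exactly at $1,2,j$. It has four runs and gains $3+3-2=4$.

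So $g=4/17$.

*Case 5: $01010\notin T$.* Now the thick words are exactly those with at most four runs. Take $z=0101010$ with weights $(2,4,5,4,5,4,2)$. Deleting one letter, or just the two ends, leaves at least five runs. So $E$ contains a pair $F\ne\{1,7\}$.

- If its positions have different labels, repairing both gains at least $6$.
- If both have label $0$ and one is an end, the word with exactly those zeros has four runs, and gains $7$.
- If $F=\{3,5\}$, playing $0001011$ on level $1$ gains $5+5-4=6$.
- If both have label $1$, then by symmetry $F=\{2,j\}$ with $j\in\{4,6\}$. On level $0$, play the word with ones exactly at $1,2,j$. It has four runs and gains $4+4-2=6$.

So $g=6/26$. In all five cases, $g\ge2/9$. ∎

### 4.2 Proof of the Lower Bound

*Proof of Theorem 4.1.* Part (1) follows from Lemmas 3.1, 4.4 and 4.5.

For part (2), the VC dimension is at most the Littlestone dimension, so it is finite. By binary search, a class that realizes all thresholds on $n$ points has Littlestone dimension at least $\lfloor\log_2 n\rfloor$. On a strict chain of $\preceq$, the hypotheses separating consecutive points, together with the constants, realize all thresholds. So strict chains have bounded length.

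An infinite class distinguishes infinitely many points, so by Dilworth's theorem the width is infinite. Finally, $01\in T$ would also give arbitrarily many thresholds. Thus Lemma 4.4 applies. ∎

## 5 Surviving One Swap and Approximating All Formulas are Equivalent

### 5.1 Statement of Equivalence

**Theorem 5.1.** *There is an absolute constant $0<\varepsilon_0\le2000^{-2}$ such that the following hold.*

1. *If $\mathcal C$ is Boolean and $\rho_{\rm mix}(\mathcal C)<\varepsilon_0$, then $\eta(\mathcal C)\le200\,\rho_{\rm mix}(\mathcal C)$. Consequently, every Boolean class satisfies*
$$\varepsilon_0\,\eta(\mathcal C)\le\rho_{\rm mix}(\mathcal C)\le\rho(\mathcal C)\le2\eta(\mathcal C).$$
2. *If $\mathcal C$ is real-valued and $\rho(\mathcal C)<\min\{\varepsilon_0,\gamma^2/4\}$, then $\eta_\gamma(\mathcal C)\le200\,\rho(\mathcal C)$.*

Simulating a formula gate by gate would add error at every gate. We show that a swap learner can also *remove* accumulated error, when it is run under a different prior on the labels. The argument does not need $\mathcal C$ to be convex.

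#### 5.1.1 Preliminary Results

Let $\mathcal C$ be Boolean or real-valued, and fix $\varepsilon>\rho_{\rm mix}(\mathcal C)$. Let $P$ and $N$ be finite, nonempty and disjoint, with labels $y=1$ on $P$ and $y=0$ on $N$. Call a nonnegative pair $(\alpha,\beta)$ *achievable* for $(P,N)$ if every nonnegative measure $\nu$ on $P\cup N$ satisfies
$$\inf_{c\in\mathcal C}\int(y-c)^2\,d\nu\le\alpha\,\nu(N)+\beta\,\nu(P).$$
Increasing either coordinate preserves achievability.

**Lemma 5.2 (Changing the prior).** *If $(\alpha,\beta)$ and $(\alpha',\beta')$ are achievable, then for every $\omega>0$ so is*
$$\Big(\tfrac43\alpha^2+2\omega\beta+6(1+\omega)\varepsilon,\quad \tfrac43\beta'^2+\tfrac{2\alpha'}{\omega}+6\big(1+\tfrac1\omega\big)\varepsilon\Big).$$

*Proof.* Fix distributions $\mu_0$ on $N$ and $\mu_1$ on $P$. It suffices to find a random $h\in\mathcal C$ for which $\mathbf E_{\mu_0}h^2$ and $\mathbf E_{\mu_1}(1-h)^2$, averaged over $h$, obey the two stated bounds.

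Take a random $h$ with swap regret at most $\varepsilon$ under $(\mu_0+\omega\mu_1)/(1+\omega)$. Fix a level $v$. Let $n$ and $p$ be its negative and positive masses, and let $e=nv^2+p(1-v)^2$ be its loss. Let $r$ be its contribution to the swap regret. Then $r\ge0$, since the constant $v$ is in $\mathcal C$. Achievability, applied to the measure on this level, gives
$$e\le\alpha n+\beta p+r.\tag{3}$$

With $\pi=p/(n+p)$, we have the identity
$$nv^2=ve+\Delta,\qquad\Delta=(n+p)\,v(1-v)(v-\pi).$$
We claim that $\Delta\le\frac18nv^2+2r$. This is clear if $v\in\{0,1\}$ or $v\le\pi$. Otherwise the class is real-valued, and swapping to the constant $\pi$ shows that $r\ge(n+p)(v-\pi)^2$. Also $(n+p)(1-v)^2\le(n+p)(1-\pi)=n$. The claim now follows from $ab\le a^2/8+2b^2$, with $a=v(1-v)$ and $b=v-\pi$.

Combining the claim with (3) gives $\frac78nv^2\le\alpha nv+\beta p+3r$. Since $\alpha v\le\frac38v^2+\frac23\alpha^2$,
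$$nv^2\le\tfrac43\alpha^2n+2\beta p+6r.\tag{4}$$
Exchanging the roles of the labels, and using $(\alpha',\beta')$, gives
$$p(1-v)^2\le\tfrac43\beta'^2p+2\alpha'n+6r.\tag{5}$$
Sum over levels. Multiplying (4) by $1+\omega$ and (5) by $1+1/\omega$ gives the two bounds. ∎

**Lemma 5.3 (Restoration).** *If $(\delta,\delta)$ is achievable for some $\delta\le1/2000$, then $(200\varepsilon,200\varepsilon)$ is achievable.*

*Proof.* Suppose $\delta>200\varepsilon$. Lemma 5.2 with $\omega=1/8$ shows that $(0.3\delta,17\delta)$ is achievable. With $\omega=8$, it shows that $(17\delta,0.3\delta)$ is achievable.

Apply the lemma once more, with $(\alpha,\beta)=(17\delta,0.3\delta)$, $(\alpha',\beta')=(0.3\delta,17\delta)$ and $\omega=1$. Both resulting coordinates equal
$$\tfrac43(17\delta)^2+0.6\delta+12\varepsilon\le(0.2+0.6+0.06)\delta<0.9\delta.$$
Repeat until the value is at most $200\varepsilon$. ∎

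Call $(P,N)$ *good* if $(200\varepsilon,200\varepsilon)$ is achievable for it.

**Lemma 5.4 (Gates).** *There is an absolute constant $0<\varepsilon_0\le2000^{-2}$ such that the following holds for $\varepsilon\le\varepsilon_0$. If $P$ is the disjoint union of $P_1$ and $P_2$, and both $(P_i,N)$ are good, then $(P,N)$ is good. The same holds for a partition of $N$.*

*Proof.* By symmetry, consider a partition of $P$. Given $\nu$, use a hypothesis that fits $N$ and the heavier $P_i$. Its loss on the lighter part is at most $1$ per unit of mass. Hence $(\alpha_0,\beta_0)=(200\varepsilon,\frac12+100\varepsilon)$ is achievable for $(P,N)$.

Obtain $(\alpha_{i+1},\beta_{i+1})$ from Lemma 5.2, with both input pairs equal to $(\alpha_i,\beta_i)$ and $\omega=\sqrt{\alpha_i}$. These numbers depend only on $\varepsilon$, and $\alpha_i\ge\varepsilon$. By induction, for each fixed $i$, as $\varepsilon\to0$ we have $\alpha_i\to0$ and
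$$\beta_{i+1}-\tfrac43\beta_i^2=2\sqrt{\alpha_i}+6\varepsilon+6\varepsilon/\sqrt{\alpha_i}\to0.$$
So $\beta_5\to\frac34(2/3)^{32}<1/2000$. Choose $\varepsilon_0$ so that $\alpha_5,\beta_5\le1/2000$ whenever $\varepsilon\le\varepsilon_0$, and apply Lemma 5.3. ∎

#### 5.1.2 Proof of Equivalence

*Proof of Theorem 5.1.* Let $\rho_{\rm mix}(\mathcal C)<\varepsilon\le\varepsilon_0$. By Lemma 5.4 and induction on $|P|+|N|$, a pair $(P,N)$ is good whenever $(\{x\},\{x'\})$ is good for all $x\in P$ and $x'\in N$.

For a Boolean class, each separated pair of points is fitted exactly. So $\eta(\mathcal C)\le200\varepsilon$, and we let $\varepsilon\downarrow\rho_{\rm mix}(\mathcal C)$. If instead $\rho_{\rm mix}(\mathcal C)\ge\varepsilon_0$, then $\varepsilon_0\eta(\mathcal C)\le\rho_{\rm mix}(\mathcal C)$ holds trivially. Lemma 3.2 completes part (1).

For part (2), take $\rho(\mathcal C)<\varepsilon<\min\{\varepsilon_0,\gamma^2/4\}$. Suppose $c(x)=m+g/2$ and $c(x')=m-g/2$, with $g\ge\gamma$. Put mass $m$ on $(x,1)$ and mass $1-m$ on $(x',0)$. Since $m$ and $1-m$ are both at least $g/2$, we have $m(1-m)\ge g/4$. Therefore
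$$\mathrm{err}(c)=m(1-m)-2g\,m(1-m)+g^2/4\le m(1-m)-g^2/4.$$

Any $h$ with $h(x)=h(x')$ has error at least $m(1-m)$, and so has swap regret greater than $\varepsilon$. Thus some $h\in\mathcal C$ with $h(x)\ne h(x')$ has swap regret at most $\varepsilon$. Against this $h$, the adversary reaches zero loss using constants, so $\mathrm{err}(h)\le\varepsilon$.

It follows that $(1-h(x))^2$ and $h(x')^2$ are both at most $2\varepsilon/g\le\sqrt\varepsilon\le1/2000$. By Lemma 5.3, $(\{x\},\{x'\})$ is good. Hence $\eta_\gamma(\mathcal C)\le200\varepsilon$, and we let $\varepsilon\downarrow\rho(\mathcal C)$. ∎

### 5.2 Consequences for Learnable Classes

**Corollary 5.5.** *If a Boolean class has VC dimension $d<\infty$ and $\rho_{\rm mix}(\mathcal C)<\varepsilon_0$, then $w(\mathcal C)<6d$.*

*Proof.* Theorem 5.1 gives $\eta(\mathcal C)\le1/20$. So every labeling of an antichain of size $n$ is within Hamming distance $n/20$ of a pattern of $\mathcal C$. The number of patterns is therefore at least $2^{(1-H(1/20))n}>2^{0.7n}$, where $H$ is binary entropy. If $d\le n/6$, Sauer's lemma bounds this number by $2^{H(1/6)n}<2^{0.66n}$. ∎

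For example, Boolean circuits of size $s\ge n$ on $n$ bits have width $2^n$ and VC dimension $O(s\log s)$. Unless $s=\Omega(2^n/n)$, on some distribution every mixture of such circuits has constant swap regret against circuits of the same size.

**Corollary 5.6.** *Let $\mathcal C$ be a real-valued class whose worst-case Rademacher complexity $\mathcal R_n$ tends to $0$. Suppose there are arbitrarily large sets in which every ordered pair of distinct points is $\gamma$-separated. Then $\rho(\mathcal C)\ge\min\{\varepsilon_0,\gamma^2/4\}$.*

*Proof.* Label $n$ such points uniformly at random, and give them equal mass. Since $(y-c)^2\ge\frac14-(2y-1)(c-\frac12)$, the expected value of $\inf_c\mathrm{err}(c)$ is at least $\frac14-\mathcal R_n$. Thus $\eta_\gamma(\mathcal C)\ge\frac14>200\varepsilon_0$. Apply Theorem 5.1(2). ∎

The order $\gamma^2$ is tight. Consider the constants together with all functions $\gamma\mathbf 1_{\{x\}}$. The constant $q=\mathbf E y$ has swap regret at most $\max\{0,2\gamma q-q^2\}\le\gamma^2$.

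We next consider a finite set of labels $\{0,\dots,k-1\}$, and define $\rho$ using the 0-1 loss. Two points are *distinguishable* if some hypothesis gives them different labels.

**Theorem 5.7.** *Let $k\ge3$, and let $\mathcal C\subseteq\{0,\dots,k-1\}^{\mathcal X}$ contain the constants. Let $d<\infty$ be the VC dimension of $\{\mathbf 1[c=1]:c\in\mathcal C\}$. If $\rho(\mathcal C)<\varepsilon_0$, then fewer than $6d$ points are pairwise distinguishable. In particular, every infinite PAC learnable class has price at least $\varepsilon_0$.*

*Proof.* Suppose $\mathcal C$ realizes $(i,j)$ on $(x,x')$, with $i\ne j$, and let $l\notin\{i,j\}$. Give $(x,i)$, $(x',l)$ and $(x',j)$ masses $\frac12$, $\frac13$ and $\frac16$.

A constant pattern has accuracy at most $\frac12$, whereas $(i,j)$ has accuracy $\frac23$. A nonconstant pattern other than $(i,l)$ has accuracy at most $\frac23$, and can be swapped to accuracy $\frac56$. Since $\rho(\mathcal C)<\frac16$, the class realizes $(i,l)$. By symmetry, it also realizes $(l,j)$. For $k\ge3$, these moves connect all ordered pairs of distinct labels. So $(1,0)$ is realized on every distinguishable pair.

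Now use only the labels $0$ and $1$ in the data, and define achievability by the 0-1 loss. The proof of Lemma 5.2 is unchanged on levels $0$ and $1$. On any other level, swapping to the constants $0$ and $1$ gives $n\le r$ and $p\le r$, which can replace (4) and (5). So Lemmas 5.2–5.4 hold.

It follows that every binary labeling of finitely many pairwise distinguishable points is fitted to error $1/20$. The count in Corollary 5.5 gives the bound. Finally, a learnable class on finitely many labels has finite graph dimension, which bounds $d$, and an infinite class distinguishes infinitely many points. ∎

## 6 Relating Proper Notions of Prediction

For $\theta\in[0,1]$, define the convex cost-sensitive loss
$$\ell_\theta(y,t)=\theta(1-y)|t|+(1-\theta)y|1-t|.$$
For Boolean $t$, it equals $t(\theta-y)+(1-\theta)y$. An optimal post-processing of a predictor $\tilde p:\mathcal X\to[0,1]$ is $\mathbf 1[\tilde p>\theta]$.

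Let $\Theta\subseteq(0,1)$. We call $\tilde p$ a *proper $(\Theta,\varepsilon)$-omnipredictor* if, for every $\theta\in\Theta$, the function $\mathbf 1[\tilde p>\theta]$ belongs to $\mathcal C$ and minimizes the expected $\ell_\theta$ loss over $\mathcal C$ to within $\varepsilon$.

**Theorem 6.1.** *Let $\mathcal C$ be Boolean and $0<\varepsilon\le1/2$. Suppose every distribution has a proper $(\{\frac13,\frac23\},\varepsilon)$-omnipredictor. Then the following hold for some $\delta=O(\varepsilon\log(1/\varepsilon))$.*

1. *$\mathcal C$ is $\delta$-closed, and so $\rho(\mathcal C)\le2\delta$.*
2. *Let $\tilde p$ be any proper $((0,1),\tau)$-omnipredictor for a distribution $\mathcal D$, and let $\bar p$ round it up to $\{\frac1m,\frac2m,\dots,1\}$. Then*
$$\sum_v\max_{c\in\mathcal C}\mathbf E\big[c(x)(y-v)\mathbf 1[\bar p=v]\big]\le m(\tau+2\delta),$$
$$\sum_v\Big|\mathbf E\big[(y-v)\mathbf 1[\bar p=v]\big]\Big|\le m(\tau+2\delta)+\tfrac1m.$$

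The first inequality is swap multicalibration without the absolute value, and the second is calibration. If $\mathcal C$ is closed under complement, they combine to give swap multicalibration as defined in [GKR23]. A suitable $m$ makes the error $O(\sqrt{\tau+\delta})$.

*Proof.* Fix a finite set $S\subseteq\mathcal X$ and $a,b\in\mathcal C$. For each distribution on $S\times\{0,1\}$, the omnipredictor supplies $G\ge G'$ in $\mathcal C$ with
$$\mathbf E\big[(G-a)(\tfrac13-y)+(G'-b)(\tfrac23-y)\big]\le2\varepsilon.$$
By the minimax theorem, some random pair $G\ge G'$ satisfies this bound in expectation at every $(x,y)\in S\times\{0,1\}$. Put $u=\mathbf EG(x)-a(x)$ and $u'=\mathbf EG'(x)-b(x)$. The two values of $y$ give
$$u+2u'\le6\varepsilon,\qquad2u+u'\ge-6\varepsilon.$$
Together these imply $u\ge-6\varepsilon$. We conclude:

- If $a(x)=1$, then $\mathbf EG(x)\ge1-6\varepsilon$.
- If $a(x)=b(x)=0$, then $u'\ge0$, so $\mathbf EG(x)\le6\varepsilon$.
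- If $a(x)=0$ and $b(x)=1$, then $G\ge G'$ gives $\mathbf EG(x)\ge\frac13-2\varepsilon$.

Start with $a_0=a$, and let $a_{i+1}$ be the random $G$ associated with $(a_i,b)$. Where $b(x)=0$, each step changes the value with probability at most $6\varepsilon$. Where $b(x)=1$, the probability $e_i=\Pr[a_i(x)=0]$ satisfies $e_{i+1}\le\frac23e_i+6\varepsilon$. Thus for all $x\in S$,
$$\Pr[a_t(x)\ne(a\vee b)(x)]\le(2/3)^t+6t\varepsilon.$$
Let $\delta$ be this bound at $t=\lceil\log_{3/2}(1/\varepsilon)\rceil$. Averaging over any distribution on $S$ gives a member of $\mathcal C$ within $\delta$ of $a\vee b$. Complementing labels and hypotheses gives the same for $a\wedge b$. Lemma 3.2 completes part (1).

For part (2), put $G_0=1$, $G_m=0$, and $G_j=\mathbf 1[\tilde p>j/m]$ for $0<j<m$. Each $G_j$ lies in $\mathcal C$ and is $\tau$-optimal for $\ell_{j/m}$. The indicator of $\{\bar p=j/m\}$ is $I_j=G_{j-1}-G_j$.

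For $c\in\mathcal C$, the function $G_j+cI_j=G_j\vee(c\wedge G_{j-1})$ is within $2\delta$ of $\mathcal C$. Comparing it with $G_j$ under $\ell_{j/m}$ gives
$$\mathbf E[cI_j(y-j/m)]\le\tau+2\delta.\tag{6}$$
Summing over $j$ proves the first inequality.

Comparing $G_{j-1}$ with $G_j$ under $\ell_{(j-1)/m}$ gives $\mathbf E[I_j(j/m-y)]\le\tau+\mathbf E[I_j]/m$. Combine this with (6) for $c=1$, and sum over $j$, to obtain the second. ∎

Finally, the same restriction on the class follows from multiaccuracy, which is the guarantee of the regularity lemma of [TTV09].

**Proposition 6.2.** *Let $\mathcal C$ be Boolean or real-valued, and let $\varepsilon\le1/96$. Suppose that for every distribution with deterministic labels, some $h\in\mathrm{conv}(\mathcal C)$ has $|\mathbf E[c\,(y-h)]|\le\varepsilon$ for all $c\in\mathcal C$. Then $\eta_{1/4}(\mathcal C)\le16\varepsilon$.*

*Proof.* Restrict to a finite domain, and let $K$ be the closed convex hull of $\mathcal C$. Say that $(P,N)$ *has a gap* if some $f\in K$ has $\min_Pf-\max_Nf\ge1/4$. Let $\theta$ be the midpoint of these two values.

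For any distribution on the labeled pair, the assumed $h$ satisfies
$$\tfrac18\mathbf E|y-h|\le\mathbf E[(y-h)(f-\theta)]\le2\varepsilon.$$
Since $|y-h|$ is affine in $h$, the minimax theorem gives $g\in K$ with $|y-g|\le16\varepsilon$ throughout $P\cup N$.

If $(P_1,N)$ and $(P_2,N)$ have gaps, average the two resulting functions $g$. The average separates $P_1\cup P_2$ from $N$ by at least $\frac12-24\varepsilon\ge\frac14$. Unions in $N$ are symmetric. By induction, every $\frac14$-separated pair has a gap. For any distribution on such a pair,
$$\inf_c\mathrm{err}(c)\le\inf_c\mathbf E|y-c|\le\mathbf E|y-g|\le16\varepsilon.\qquad∎$$
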